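# Local minimizers of piecewise smooth objective functions with prescribed backward error and polynomial effort

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the Linear Independence Kink Qualification (LIKQ), the optimality conditions of Griewank and Walther for functions in abs-normal form can be checked by linear algebra. We show that points satisfying them can also be found with polynomial effort, if a backward error $\delta$ is allowed. A deterministic method changes the constant and linear coefficients of the abs-normal form by at most $\delta$ and returns an exact strict local minimizer of the resulting function. Its effort in real arithmetic is polynomial in $1/\delta$, the dimensions, the radius of a level set, and a $C^3$ bound on the smooth parts. No kink qualification is assumed, and the effort does not depend on the switching depth. Euclidean norms and constraints are admitted, given a feasible starting point.

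For unconstrained problems with scalar kinks we also obtain LIKQ, strict normal growth and a positive definite projected Hessian. The margins are inverse polynomial in the same quantities and a stability constant of the switching equation. For simply switched problems this requires only a shift of the kinks and a linear tilt of the objective. The perturbation is chosen by the method, and the computed point need not be close to a minimizer of the unperturbed function.

**Keywords:** Abs-normal form, backward error, local minimizer, complexity, LIKQ, normal growth, projected Hessian, quantitative genericity

## 1 Introduction and assumptions

Nesterov's piecewise linear function

$$\varphi_2(x)=\tfrac14|x_1-1|+\sum_{i=1}^{n-1}\bigl|x_{i+1}-2|x_i|+1\bigr| \tag{1}$$

has one local minimizer and $2^{n-1}-1$ other Clarke stationary points [11]. Griewank and Walther [7] showed how to tell such points apart for functions composed of smooth elementals and absolute values. Under LIKQ one tests tangential stationarity, normal growth and a projected Hessian, without enumerating the adjacent smooth pieces. They also observed that small perturbations restore LIKQ, and they proposed to base an optimization method on the test.

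This leaves the question of how much work is needed to find a point that passes the test. The active signature method terminates finitely on piecewise linear functions [8], and successive piecewise linearization has fast local convergence under suitable conditions [9]. Neither result gives a polynomial bound on the total work. For more general objectives, directional stationarity has been obtained asymptotically [6]. The recent method of [13] has a polynomial iteration bound for approximate directional stationarity. However, each iteration minimizes over nearly active affine pieces, whose number can be exponential in the number of kinks.

There are also negative results. Unless P = NP, no polynomial time algorithm approximates a local minimizer of a quadratic function over a polytope [1]. Black box methods may need exponentially many calls to approach a point with a small subgradient [15]. Much of the recent theory therefore concerns Goldstein stationarity [24], whose oracle complexity is now known [14]. That notion does not distinguish minima from maxima. Its bounds also involve the Lipschitz constant of the objective, which can be exponential in the length of the evaluation procedure [19].

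We take the backward point of view of Wilkinson [21] and ask for an exact local minimizer of an evaluation procedure with slightly different coefficients. Under the smoothness and level set assumptions (A1) and (A2) below we prove the following.

- A strict local minimizer of a problem within distance $\delta$ can be computed with polynomial effort, for any switching depth and without any qualification (Proposition 1). This includes constraints and nested Euclidean norms, two extensions raised in [7].
- For unconstrained problems with scalar kinks, one can in addition achieve all hypotheses of the sufficient condition in [7], with quantitative margins. Here the Jacobian of the switching equation is also perturbed (Proposition 2).
- For simply switched problems, inverse polynomial margins are achieved by a tilt of the objective and a shift of the kinks alone (Propositions 3 and 4).

We are not aware of an earlier proof of the last statement, even as an existence result. The classical genericity theorem of Spingarn and Rockafellar [20] and the genericity of LIKQ [2] are qualitative. The quantitative Sard theorem [23] treats all critical points, with constants that grow rapidly with the dimension. We treat one minimizer and obtain polynomial constants.

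Several ingredients are known. Penalty methods that retain a simple nonconvex set are studied in [12]. Complexity bounds for approximate second order *necessary* conditions are given in [3, 22]. The reading of residuals as perturbations appears in [18]. Trading a quadratic term for a linear one is familiar from Jensen's lemma [4]. Our exchange procedure combines Carathéodory's reduction with the volume argument of rank revealing factorizations [10], and Lemma 4 quantifies an observation of Flanders [5] on matrices of maximal rank.

The rest of this section fixes the setting. Section 2 describes the descent method, and Section 3 converts its output into an exact minimizer. Section 4 establishes kink independence and returns to example (1). Section 5 gives a summary and open questions.

### Objectives in abs-normal form

As in [7] we consider

$$z=F(x,|z|),\qquad \varphi(x)=f(x,|z|), \tag{2}$$

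where $x\in\mathbb R^n$, $z=(z_1,\dots,z_s)$ and $s\ge1$. Each $F_i$ depends only on $x$ and on the $|z_j|$ with $j<i$, so $z$ is a continuous function of $x$. We write $w$ for $|z|$ when it is regarded as an independent variable. The *switching depth* $\nu$ is the largest number of switching variables in a chain of dependencies. The problem is *simply switched* if $\nu=1$, that is, $F=F(x)$.

In Sections 2 and 3 each $z_i$ may be a vector, in which case $|z|=(\|z_1\|,\dots,\|z_s\|)$. There may also be constraints $g(x,|z|)=0$. Inequalities and complementarity conditions can be written in this way. We speak of the *standard case* if all $z_i$ are scalar and there are no constraints. All norms are Euclidean or induced by the Euclidean norm.

Put $u=(x,z)$ and

$$C(x,z,w)=\bigl(F(x,w)-z,\ g(x,w)\bigr),\qquad C(u)=C(x,z,|z|).$$

The perturbed problems have the form

$$\min\ \tilde f(u)\equiv f(x,|z|)+\Delta a^\top x+\Delta b^\top|z|+\Delta h^\top z\quad\text{s.t.}\quad C(u)+\Delta c=0. \tag{3}$$

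Thus $\Delta c$ shifts the arguments of the kinks and the constraint values. The term $\Delta h$ is needed only if some $z_i$ is a vector.

We are given $\delta\in(0,1]$, numbers $M,D\ge1$, and a feasible point $u_0=(x_0,z(x_0))$ with $\|u_0\|\le D$. We assume throughout:

**(A1)** The functions $f$ and $(F,g)$ are $C^3$ on the ball $\|(x,w)\|\le D+1$. There $|f|$ and their derivatives of orders one to three are bounded by $M$.

**(A2)** No point with $D<\|u\|\le D+1$ satisfies both $\|C(u)\|\le\delta$ and $f(x,|z|)\le\varphi(x_0)+\delta$.

Condition (A2) holds whenever this relaxed level set lies in the ball of radius $D$. It remains true when $\delta$ is reduced.

The constant $M$ concerns only the smooth parts of (2). For example, let $z_1=x$, $z_{i+1}=2|z_i|-1$, $\varphi=\sum_i|z_i|$ and $x_0=0$. Then $M$ and $D$ can be taken polynomial in $s$, although $\varphi'(1)=2^s-1$.

*Effort* counts evaluations of $f,F,g$ and their first two derivatives, together with exact real operations, including square roots. A singular value decomposition is charged at its usual cubic cost.

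### Optimality conditions with margins

Consider the standard case. At a point $x$ with $z=z(x)$ let

$$\sigma=\operatorname{sgn}(z),\quad \Sigma=\operatorname{diag}(\sigma),\quad \alpha=\{i:z_i=0\},$$

$$Z=F_x,\quad L=F_w,\quad J=(I-L\Sigma)^{-1}Z.$$

The rows of $J$ with indices in $\alpha$ form the active Jacobian $J_\alpha$. For $\lambda\in\mathbb R^s$ and $v\in\mathbb R^n$ put

$$\omega=f_w+L^\top\lambda,\qquad Q(v)=(f+\lambda^\top F)''\bigl[(v,\Sigma Jv),(v,\Sigma Jv)\bigr].$$

**Definition 1** (Certified and regular points). *Let $\tau>0$. We call $x$ $\tau$-certified if $|z_i|\ge\tau$ for $i\notin\alpha$ and there is a multiplier $\lambda$ such that*

$$f_x+Z^\top\lambda=0,\qquad \omega_i=\sigma_i\lambda_i\quad\text{for } i\notin\alpha, \tag{4}$$

$$\omega_i\ge|\lambda_i|+\tau\quad\text{for } i\in\alpha, \tag{5}$$

$$Q(v)\ge\tau\|v\|^2\quad\text{whenever } J_\alpha v=0. \tag{6}$$

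*We call $x$ $\tau$-regular if in addition*

$$\|J_\alpha^\top d\|\ge\tau\|d\|\quad\text{for all } d. \tag{7}$$

These are tangential stationarity, strict normal growth, positive curvature and LIKQ as in [7, Proposition 4]. For a perturbed problem they refer to the perturbed $f$ and $F$.

A certified point is a strict local minimizer. Indeed, fixing signs for the active $z_i$ gives finitely many smooth branch problems. By (5) their sign constraints have positive multipliers, and (6) is their second order sufficient condition [16, Theorem 12.6]. At a regular point the KKT matrix of the trunk problem, where $z_\alpha=0$, is also nonsingular. Hence the minimizer persists under further small changes of the coefficients and can be followed by Newton's method with quadratic convergence.

## 2 Descent on the trunks of a penalty function

We treat $x$ and $z$ as independent variables. Set

$$\gamma=\frac{4M+4}{\delta^2},\qquad \varepsilon=\frac{\delta}{10sD^2},$$

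$$P(x,z,w)=f(x,w)+\frac\gamma2\|C(x,z,w)\|^2-2\varepsilon\|(x,z)\|^2,\qquad p(u)=P(u,|z|). \tag{8}$$

The kinks of $p$ are coordinate subspaces, whatever their arrangement in (2). The concave term will turn approximate semidefiniteness into strict definiteness.

On the convex set where $\|(x,z)\|\le D+1$ and $\|(x,w)\|\le D+1$, we have $\|C'\|\le2M$. Since $C(u_0)=0$, we also have $\|C\|\le12MD$ there. The first three derivatives of $P$ on this set are therefore bounded by $\ell=30\gamma M^2D$. Put

$$\rho=\frac{\varepsilon}{20\ell},\qquad B=\begin{cases}40\ell&\text{if all } z_i \text{ are scalar},\\ 40\ell/\rho^2&\text{otherwise.}\end{cases}$$

For $\alpha=\{i:z_i=0\}$ let $p_\alpha$ be the restriction of $p$ to the *trunk* $z_\alpha=0$. Its gradient is padded with zeros.

Where all inactive blocks have norm at least $\rho/2$, the map $u\mapsto(u,|z|)$ on the trunk has first, second and third derivatives bounded by $\sqrt2$, $2/\rho$ and $12/\rho^2$. For scalar blocks the last two vanish. By the chain rule, $B$ bounds the second and third derivatives of $p_\alpha$ at such points with $\|u\|\le D+1$.

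For each block define a unit vector $y_i$. If $z_i\ne0$, take $y_i=z_i/\|z_i\|$. Otherwise choose it so that $P_{z_i}^\top y_i=-\|P_{z_i}\|$. The outward slope of the block is $\pi_i=P_{w_i}+P_{z_i}^\top y_i$.

Starting from $u_0$, we repeatedly perform the first applicable step below. We stop when none applies.

1. *Release.* If $\|z_i\|<\rho$ and $\pi_i<-\varepsilon$ for some $i$, add $\varepsilon y_i/(2\ell)$ to $z_i$.
2. *Clamp.* If $0<\|z_i\|<\rho$ for some $i$, set $z_i=0$.
3. *Gradient step.* If $\|\nabla p_\alpha\|>\varepsilon$, move a distance $\varepsilon/B$ along $-\nabla p_\alpha$.
4. *Curvature step.* If $y^\top\nabla^2p_\alpha\, y\le-\varepsilon$ for a unit vector $y$ in the trunk, choose its sign so that $\nabla p_\alpha^\top y\le0$ and move a distance $\varepsilon/B$ along it.

The last test amounts to attempting a Cholesky factorization of $\nabla^2p_\alpha+\varepsilon I$, which supplies $y$ when it fails.

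**Lemma 1** (Termination). *The method stops after at most $6(M+1)B^2/\varepsilon^3$ steps. Its final point $u^*$ satisfies*

$$\|u^*\|\le D,\qquad \|C(u^*)\|\le\delta,\qquad f(x^*,|z^*|)\le\varphi(x_0)+\delta. \tag{9}$$

*With its active set $\alpha$ we have*

$$\|z_i^*\|\ge\rho\ \ (i\notin\alpha),\qquad P_{w_i}\ge\|P_{z_i}\|-\varepsilon\ \ (i\in\alpha), \tag{10}$$

$$\|\nabla p_\alpha\|\le\varepsilon,\qquad \nabla^2p_\alpha\succeq-\varepsilon I. \tag{11}$$

*Proof.* Let $\eta=\varepsilon^2/(8\ell)$ and $\Psi(u)=p(u)+\eta\,\#\{i:z_i\ne0\}$. Suppose the current point has norm at most $D$. Every step has length at most one, so the derivative bounds apply along it.

Steps 1 and 2 follow straight segments in the variables $(x,z,w)$. With $t=\varepsilon/(2\ell)$, step 1 lowers $p$ by at least $\varepsilon t-\ell t^2=2\eta$, and hence lowers $\Psi$ by at least $\eta$. In step 2 we have $\pi_i\ge-\varepsilon$. Thus $p$ rises by at most $\varepsilon\rho+\ell\rho^2\le\eta/2$, and $\Psi$ falls by at least $\eta/2$.

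Steps 3 and 4 are taken only when all inactive blocks have norm at least $\rho$. Their length is $t=\varepsilon/B\le\rho/2$, so $\alpha$ does not change. By Taylor's formula they lower $p$ by at least

$$\varepsilon t-\tfrac12Bt^2=\frac{\varepsilon^2}{2B}\qquad\text{and}\qquad \tfrac12\varepsilon t^2-\tf16Bt^3=\frac{\varepsilon^3}{3B^2},$$

respectively. Every step therefore lowers $\Psi$ by at least $\varepsilon^3/(3B^2)$.

Since $s\eta\le\varepsilon$, the new point satisfies

$$f+\tfrac\gamma2\|C\|^2\le\varphi(x_0)+\varepsilon+8\varepsilon D^2\le\varphi(x_0)+\delta .$$

As $|f|\le M$, the choice of $\gamma$ gives $\|C\|\le\delta$. Now (A2) shows that the new point again has norm at most $D$. This proves (9) by induction.

Along the iteration $|\Psi|\le M+1$, which yields the bound on the number of steps. Conditions (10) and (11) hold because no step applies at $u^*$. $\square$

## 3 Exact local minimizers of nearby problems

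Conditions (10) and (11) do not imply that $u^*$ minimizes $p$. Weakly active kinks may still hide a copositivity problem. We avoid it by slightly raising their weights.

**Proposition 1** (Local minimization with backward error $\delta$). *Under (A1) and (A2) one can compute a point $u^*$ satisfying (9) and vectors $\Delta a,\Delta b,\Delta c,\Delta h$ of norm at most $\delta$ such that $u^*$ is feasible for (3) and*

$$\tilde f(u)\ \ge\ \tilde f(u^*)+\varepsilon\|u-u^*\|^2+\varepsilon\sum_{i\in\alpha}\|z_i\| \tag{12}$$

*for every feasible $u$ with $\|u-u^*\|\le\varepsilon/B$. In particular, $x^*$ is a strict local minimizer of the perturbed problem. The effort is polynomial in the dimensions, $M$, $D$ and $1/\delta$.*

*If all $z_i$ are scalar, one may take $\Delta h=0$, and the number of evaluations is $O(s^3M^7D^8\delta^{-7})$.*

*Proof.* Take $u^*$ from Lemma 1 and define

$$\Delta c=-C(u^*),\qquad (\Delta a,\Delta h)=-4\varepsilon u^*-\nabla p_\alpha(u^*),\qquad \Delta b_i=\begin{cases}3\varepsilon&i\in\alpha,\\0&i\notin\alpha.\end{cases} \tag{13}$$

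Then $\|\Delta c\|\le\delta$, while $\|(\Delta a,\Delta h)\|$ and $\|\Delta b\|$ are at most $\delta/2$. On the feasible set of (3) the penalty term in (8) is constant. Completing the square shows that on this set

$$\tilde f(u)=p(u)-\nabla p_\alpha(u^*)^\top(u-u^*)+2\varepsilon\|u-u^*\|^2+3\varepsilon\sum_{i\in\alpha}\|z_i\|+\text{const}. \tag{14}$$

Let $\|u-u^*\|\le r\equiv\varepsilon/B$, and obtain $\hat u$ from $u$ by setting the blocks in $\alpha$ to zero. Taylor's formula on the trunk and (11) give

$$p(\hat u)-p(u^*)-\nabla p_\alpha(u^*)^\top(u-u^*)\ge-\Bigl(\frac\varepsilon2+\frac{Br}6\Bigr)\|\hat u-u^*\|^2\ge-\varepsilon\|u-u^*\|^2 .$$

Along the segment from $\hat u$ to $u$, the gradient of $P$ differs from its value at $(u^*,|z^*|)$ by at most $\sqrt2\,\ell r$. Hence (10) gives

$$p(u)-p(\hat u)\ge-(\varepsilon+2\ell r)\sum_{i\in\alpha}\|z_i\|\ge-2\varepsilon\sum_{i\in\alpha}\|z_i\| .$$

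Inserting both estimates into (14) proves (12). The perturbed $z$ depends continuously on $x$, so $x^*$ is a strict local minimizer.

Note that $\Delta h_i=0$ for $i\in\alpha$. For a scalar inactive block we have $\Delta h_iz_i=\sigma_i\Delta h_i|z_i|$ on the ball of radius $r$. In the scalar case $\Delta h$ can therefore be merged into $\Delta b$. The bounds on the effort follow from Lemma 1. $\square$

For the next section we record the multipliers that come with this construction.

**Lemma 2** (Certificate). *In the standard case, $x^*$ is $\rho$-certified for the perturbed problem, with multiplier $\lambda=\gamma C(u^*)$. Moreover,*

$$Q(v)+\gamma\|J_\alpha v\|^2\ge3\varepsilon\|v\|^2\qquad\text{for all } v\in\mathbb R^n. \tag{15}$$

*Proof.* In terms of the unperturbed $f$ we have

$$P_x=f_x+Z^\top\lambda-4\varepsilon x^*,\qquad P_z=-\lambda-4\varepsilon z^*,\qquad P_w=\omega .$$

After $\Delta h$ has been merged into $\Delta b$, (13) gives $\Delta a=-f_x-Z^\top\lambda$ and $\Delta b_i=\sigma_i\lambda_i-\omega_i$ for $i\notin\alpha$. This is (4) for the perturbed problem. For $i\in\alpha$, (10) gives $\omega_i+\Delta b_i\ge|\lambda_i|+2\varepsilon$.

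Given $v$, let $y_z$ be $Jv$ with the entries in $\alpha$ replaced by zero, and put $y=(v,y_z)$. The derivative of $C$ along $y$ is $Zv+L\Sigma Jv-y_z=Jv-y_z$, which has norm $\|J_\alpha v\|$. Hence

$$y^\top\nabla^2p_\alpha\,y=Q(v)+\gamma\|J_\alpha v\|^2-4\varepsilon\|y\|^2 .$$

Now (11) implies (15), and with it (6). $\square$

### Quadratic programs

Consider a possibly indefinite quadratic objective subject to $Ax\le q$, with a known feasible point. Suppose that the polytope obtained by relaxing each inequality by $\delta$ lies in a ball of known radius. Introduce new variables $y$, the switching equation $z=y$, and the constraint $Ax-q+|z|=0$.

After Proposition 1 has been applied, fix the signs of $z^*$, taking $+1$ at its zeros. On this branch, feasibility makes $y$, $z$ and $|z|$ affine functions of $x$. We therefore obtain an exact strict local minimizer of a quadratic program with the same Hessian and the same $A$. Its right hand side has changed by at most $\delta$, and its linear cost by at most $(1+2\|A\|)\delta$. The effort is polynomial in the dimensions, the magnitudes of the data, the radius and $1/\delta$. This does not conflict with [1], which concerns the unperturbed program.

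## 4 Linear kink independence and main results

From now on we consider the standard case. The point found so far may violate LIKQ, because minimization tends to make many convex kinks active at once. Releasing some of them changes the multiplier, and thereby the form $Q$. The difficulty is to gain (7) without losing (6).

We first apply Proposition 1 with $\delta/2$. In the proofs of Propositions 2 and 3, the letters $f$ and $F$ denote the resulting perturbed functions. Bars mark the quantities at the computed point, such as $\bar x,\bar z,\bar\lambda,\bar\omega$ and $\bar Q$.

Let $K\ge1$ be a given bound on $\|(I-LS)^{-1}\|$, valid on the ball in (A1) for all diagonal matrices $S$ with entries in $[-1,1]$. We call it the *stability constant*. One may always take $K=\nu M^{\nu-1}$, and so $K=1$ in the simply switched case.

The symbol $\Pi$ denotes a polynomial in $n,s,M,D,K$ and $1/\delta$ with absolute coefficients. It may change from line to line, but it never depends on the small parameter $\theta$ used below. In particular, $\gamma$, $1/\varepsilon$, $1/\rho$ and $\|\bar\lambda\|$ are at most $\Pi$.

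We will repeatedly *absorb residuals*. Suppose that $(x,z,\lambda)$ satisfies the switching equation, (4), and the inequalities $\omega_i\ge|\lambda_i|$ at the zeros of $z$, up to errors of norm at most $r$. Change $\Delta a,\Delta b,\Delta c$ so as to cancel these errors, and add $\theta$ to the active entries of $\Delta b$. Each change has norm at most $2r+\sqrt s\,\theta$. The equations then hold exactly and (5) holds with margin $\theta$, while $Z,L,J$ and $Q$ are unaffected.

### Arbitrary switching depth

As suggested in [7, Section 2], we first allow a perturbation of $Z$. That is, we add a term $\Delta Z\,x$ to $F$.

**Proposition 2** (Regular minimizers at any depth). *In the standard case, under (A1) and (A2), one can compute $\Delta a,\Delta b,\Delta c,\Delta Z$ of norm at most $\delta$ and a $\tau$-regular point of the perturbed problem. The effort is polynomial in $n,s,M,D,1/\delta$, and $1/\tau$ is polynomial in these quantities and $K$.*

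*Proof.* Suppose first that $|\alpha|>n$. We modify $\lambda$ and $\sigma$ while keeping the derivatives at $(\bar x,|\bar z|)$ fixed. We maintain (4) and $\omega_i\ge|\lambda_i|$ on $\alpha=\{i:\sigma_i=0\}$. The system

$$Z^\top d=0,\qquad (L^\top d)_i=\sigma_id_i\quad(i\notin\alpha)$$

has fewer than $s$ equations, and hence a solution $d\ne0$. Moving $\lambda$ along $d$ preserves (4).

The nonnegative quantities $\omega_i\pm\lambda_i$, $i\in\alpha$, cannot all be constant along $d$. Otherwise $d_\alpha=0$, so $d=\Sigma L^\top d$, and triangularity would force $d=0$. Move along $d$ or $-d$, in a direction where one of them decreases, until the first one vanishes. If this happens at index $i$, choose $\sigma_i=\pm1$ with $\omega_i=\sigma_i\lambda_i$ and remove $i$ from $\alpha$.

After at most $s$ repetitions we have $|\alpha|=n$. Moreover, $\lambda=S\omega$ for a diagonal matrix $S$ with entries in $[-1,1]$. Thus

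$$\|\lambda\|=\|(I-SL^\top)^{-1}Sf_w\|\le K(M+1).$$

Set $z_i=\sigma_i\theta$ for the removed indices. This creates residuals of size at most $\Pi\theta$, which we absorb.

In either case we now have $|\alpha|\le n$. At the current point take a thin singular value decomposition $J_\alpha=U\Lambda V^\top$. Let the rows of $\Delta Z$ in $\alpha$ be $\theta UV^\top$, and let its other rows be zero. Since $\Sigma\,\Delta Z=0$, the matrix $J$ changes to $\tilde J=J+\Delta Z$, while $\Sigma J$ and $Q$ do not change. All singular values of $\tilde J_\alpha$ are at least $\theta$. The new residuals $\Delta Z\,\bar x$ and $\Delta Z^\top\lambda$ have size at most $\Pi\theta$ and are absorbed.

It remains to check (6). If indices were removed, $\tilde J_\alpha$ is square and nonsingular, so the condition is void. Otherwise $Q=\bar Q$, and $\tilde J_\alpha v=0$ implies $\|J_\alpha v\|\le\theta\|v\|$. Then (15) gives

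$$Q(v)\ge(3\varepsilon-\gamma\theta^2)\|v\|^2 .$$

For a sufficiently small $\theta=1/\Pi$, the point stays in the ball of radius $D+1$, the additional perturbations are at most $\delta/2$, and $\gamma\theta^2\le\varepsilon$. The assertion holds with $\tau=\min(\theta,\rho)$. The number of operations does not depend on $\theta$. $\square$

### Exchange of active kinks

For simply switched problems we can leave $Z$ untouched. This needs two lemmas of linear algebra. The first selects well conditioned rows of the active Jacobian that nearly span all the others. At the same time it drives the multipliers of the discarded rows to their bounds. No gap in the singular values is required.

**Lemma 3** (Exchange). *Let $A$ have at most $s$ rows $a_i$, with $\|A\|\le M$. Let $|\bar\lambda_i|\le\bar\omega_i\le\Omega-1$ and $0<\theta\le1$. One can compute an index set $\beta$ and vectors $\lambda,\omega$ such that*

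1. *$\bar\omega_i\le\omega_i\le\bar\omega_i+\theta$ and $|\lambda_i|\le\omega_i$ for all $i$, with $|\lambda_i|=\omega_i$ for $i\notin\beta$;*
2. *$\|A^\top(\lambda-\bar\lambda)\|\le\theta$;*
3. *every $a_i$ is within distance $\theta$ of the row space of $A_\beta$;*
4. *$\|A_\beta^\top d\|\ge\theta_1\|d\|$ for all $d$.*

*Here $0<\theta_1\le\theta$. Both $1/\theta_1$ and the effort are polynomial in the dimensions, $M$, $\Omega$ and $1/\theta$.*

*Proof.* For $\zeta\in(0,1]$ put

$$\theta_1=\frac{\theta\zeta}{12\sqrt s\,\Omega},\qquad T=s\log_2\frac{2M}{\theta_1}.$$

Choose an inverse polynomial $\zeta$ with $(T+1)\zeta\le\theta$. Start with $\lambda=\bar\lambda$, $\omega=\bar\omega$ and all rows in $\beta$. Apply the following moves for as long as one is possible.

*Restore.* If a row violates assertion 3, add it to $\beta$.

*Discard.* Suppose there is a unit vector $d$, supported on $\beta$, with $\|A^\top d\|\le\theta_1$. Raise $\omega_i$ by $\zeta$ for all $i\in\beta$. Replace $\lambda$ by $\lambda+td$, with the first $t>0$ at which $|\lambda_k+td_k|=\omega_k$ for some $k\in\beta$. Remove $k$ from $\beta$.

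During the first $T+1$ moves we have $\omega_i\le\Omega$. In a discarding move this gives $t\le2\sqrt s\,\Omega$. The increase of $\omega_k$ ensures that $t|d_k|\ge\zeta$.

Extend the rows to $\hat a_i=(a_i,\theta_1e_i)$, and define

$$\Phi(\beta)=(2/\theta)^{|\beta|}\det\bigl(A_\beta A_\beta^\top+\theta_1^2I\bigr)^{1/2}.$$

The second factor is the volume spanned by the $\hat a_i$, $i\in\beta$. Restoring a row multiplies this volume by more than $\theta$, so $\Phi$ at least doubles. For a discarded row, the distance of $\hat a_k$ from the span of the other $\hat a_i$, $i\in\beta$, is at most

$$\frac{\sqrt2\,\theta_1}{|d_k|}\le\frac{2\sqrt{2s}\,\Omega\theta_1}{\zeta}\le\frac\theta4 .$$

Thus $\Phi$ again at least doubles.

Since $(2\theta_1/\theta)^s\le\Phi\le(4M/\theta)^s$, there are at most $T$ moves. Each changes $\omega_i$ by at most $\zeta$ and $A^\top\lambda$ by at most $2\sqrt s\,\Omega\theta_1\le\zeta$. This proves assertions 1 and 2. Assertions 3 and 4 hold at termination. $\square$

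### Curvature as a source of rank

The multiplier produced by Lemma 3 may destroy positive curvature. We will see that this can happen only if a derivative of the active Jacobian couples its approximate left and right kernels. In that event a small move of $x$ increases the regularized volume

$$V_\theta(A)=\det\bigl(AA^\top+\theta^2I\bigr)^{1/2}.$$

**Lemma 4** (Volume growth). *Let $A$ and $A'$ be matrices of the same size with $k\le s$ rows, and let $\theta>0$. Suppose that $\|d\|\le1$, $\|y\|\le1$ and*

$$\|A^\top d\|\le\theta,\qquad\|Ay\|\le\theta,\qquad|d^\top A'y|\ge\mu>0 .$$

*Put $t_0=16s^2\theta/\mu$. Then $V_\theta(A+tA')\ge4V_\theta(A)$ at one of the $4s^2+1$ equidistant points from $-t_0$ to $t_0$.*

*Proof.* Let $\hat A(t)=[A+tA',\ \theta I]$ and $\hat A=\hat A(0)$. The vector $\hat y=(y,-Ay/\theta)$ lies in the kernel of $\hat A$, and $0<\|\hat y\|\le\sqrt2$. Also $0<\|\hat A^\top d\|\le\sqrt2\,\theta$.

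Choose an orthonormal basis $q_1,\dots,q_k$ of the row space of $\hat A$ with $q_1=\hat A^\top d/\|\hat A^\top d\|$. Then $|\det(\hat A[q_1,\dots,q_k])|=V_\theta(A)$. Consider

$$\chi(t)=\det\Bigl(\hat A(t)\,\bigl[\hat y/\|\hat y\|,\ q_2,\dots,q_k\bigr]\Bigr),$$

a polynomial of degree at most $s$. The bracketed columns are orthonormal, so $|\chi(t)|\le V_\theta(A+tA')$.

The first column of the product is $tA'y/\|\hat y\|$. Furthermore, $d$ is orthogonal to $\hat Aq_2,\dots,\hat Aq_k$, and $d^\top\hat Aq_1=\|\hat A^\top d\|$. Therefore

$$|\chi'(0)|=V_\theta(A)\,\frac{|d^\top A'y|}{\|\hat y\|\,\|\hat A^\top d\|}\ge\frac{\mu}{2\theta}V_\theta(A).$$

Markov's inequality [17] states that $\max|\chi'|\le(s^2/t_0)\max|\chi|$ on $[-t_0,t_0]$. Hence $\max|\chi|\ge8V_\theta(A)$. Some grid point lies within $t_0/(4s^2)$ of a maximizer. By the same inequality, $|\chi|$ attains at least three quarters of its maximum there. $\square$

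**Proposition 3** (Regular minimizers of simply switched problems). *In the standard case, let $F=F(x)$ and assume (A1) and (A2). One can compute $\Delta a,\Delta b,\Delta c$ of norm at most $\delta$ and a $\tau$-regular point of the perturbed problem, with $\Delta Z=0$. Both the effort and $1/\tau$ are polynomial in $n,s,M,D$ and $1/\delta$.*

*Proof.* Here $J=Z$ and $\omega=f_w$. Let $\alpha$ be the active set at $\bar x$. If it is empty, Lemma 2 suffices. Otherwise put $\Omega=M+2$ and $\mu=\varepsilon/(2s\Omega)$, and let $t_0$ be as in Lemma 4. The parameter $\theta$ is fixed at the end.

Starting at $x=\bar x$, we perform rounds. We show by induction that each round either succeeds, or moves $x$ by at most $t_0$ and at least doubles $V_\theta(Z_\alpha(x))$. This volume lies between $\theta^{|\alpha|}$ and $(2M)^{|\alpha|}$. Hence there are at most $s\log_2(2M/\theta)$ unsuccessful rounds, and throughout

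$$\|x-\bar x\|\le t_0\,s\log_2(2M/\theta)\le\Pi\sqrt\theta . \tag{16}$$

In a round we apply Lemma 3 to $A=Z_\alpha(x)$ and the fixed vectors $\bar\lambda_\alpha,\bar\omega_\alpha$. This yields $\beta\subset\alpha$ and $\lambda_\alpha$. Outside $\alpha$ we keep $\lambda_i=\bar\lambda_i$. For $i\in\alpha\setminus\beta$ we have $|\lambda_i|\ge\bar\omega_i>0$, and we set $z_i=\theta\operatorname{sgn}\lambda_i$. The other components of $z$ are those of $\bar z$.

By (16) and assertions 1 and 2 of Lemma 3, the triple $(x,z,\lambda)$ has residuals of size at most $\Pi\sqrt\theta$. After they are absorbed, its active set is $\beta$. All conditions of Definition 1, except possibly (6), then hold with $\tau=\min(\theta_1,\rho)$. If $Q(v)\ge\varepsilon\|v\|^2$ on the kernel of $Z_\beta(x)$, the round succeeds.

Otherwise we compute a unit vector $v$ in this kernel with $Q(v)<\varepsilon$. Assertion 3 of Lemma 3 gives

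$$\|Av\|\le\sqrt s\,\theta. \tag{17}$$

By (16) and (17), $\|Z_\alpha(\bar x)v\|\le\Pi\sqrt\theta$. Thus (15) implies $\bar Q(v)\ge3\varepsilon-\Pi\theta$.

The signatures $\sigma$ and $\bar\sigma$ differ only on $\alpha$, so also $\|\Sigma Z(x)v-\bar\Sigma Z(\bar x)v\|\le\Pi\sqrt\theta$. The bound on the third derivatives now yields

$$\bigl|Q(v)-\bar Q(v)-(\lambda-\bar\lambda)^\top F''(x)[v,v]\bigr|\le\Pi\sqrt\theta .$$

For sufficiently small $\theta$ it follows that

$$(\lambda-\bar\lambda)^\top F''(x)[v,v]\le-\varepsilon. \tag{18}$$

Set

$$A'=F_\alpha''(x)[v,\cdot\,],\qquad d=\frac{\lambda_\alpha-\bar\lambda_\alpha}{2\sqrt s\,\Omega},\qquad y=\frac v{\sqrt s}.$$

The hypotheses of Lemma 4 follow from Lemma 3, (17) and (18). Searching the grid, we find $|t|\le t_0$ with $V_\theta(A+tA')\ge4V_\theta(A)$.

The matrix $Z_\alpha(x+tv)$ differs from $A+tA'$ by at most $Mt_0^2/2\le\Pi\theta^2$. For small $\theta$ this is at most $\theta/(2s)$. All singular values of $[A+tA',\ \theta I]$ are at least $\theta$, so

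$$V_\theta\bigl(Z_\alpha(x+tv)\bigr)\ge\Bigl(1-\frac1{2s}\Bigr)^sV_\theta(A+tA')\ge2V_\theta(A).$$

We drop the perturbations made in this round and begin the next one at $x+tv$. This completes the induction.

Finally, we need the iterates to stay in the ball of radius $D+1$ and the perturbations of the successful round to be at most $\delta/2$. These conditions, like the earlier smallness requirements, follow from one inequality of the form $\Pi\sqrt\theta\le1$. Hence $\theta$, and with it $\tau$, can be chosen inverse polynomial. $\square$

### Leaving the weights of the kinks unchanged

One may prefer not to alter the coefficients of $|z|$, since this can introduce kinks that the objective did not have. At bounded switching depth the alteration is unnecessary.

**Proposition 4** (Removal of $\Delta b$). *In the standard case, under (A1) and (A2), one can compute $\Delta a,\Delta c$ of norm at most $\delta$ and a $\tau$-certified point of*

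$$z=F(x,|z|)+\Delta c,\qquad \tilde\varphi(x)=f(x,|z|)+\Delta a^\top x .$$

*Both the effort and $1/\tau$ are polynomial in $n$, $D$, $1/\delta$ and $(8sM)^\nu$. The point can be made $\tau$-regular if $\nu=1$, or if a perturbation $\Delta Z$ of norm at most $\delta$ is also allowed.*

*Proof.* Now $f$ and $F$ denote the original functions, and $K=\nu M^{\nu-1}$. Assign levels $k_i\in\{1,\dots,\nu\}$ such that $L_{ji}\ne0$ only if $k_j>k_i$. Put

$$\kappa=\frac{\delta}{40D^2},\qquad r_i=\zeta\,(8sM)^{-k_i},\qquad \hat f=f-r^\top w-\kappa\|x\|^2,\qquad\hat\delta=\tfrac12\min_ir_i .$$

Here $\zeta=1/\Pi$ is small enough that $\hat\delta\le\delta/10$ and $|r^\top w|\le\delta/10$ on the ball in (A1). Since also $\kappa\|x\|^2\le\delta/10$ there, (A1) and (A2) hold for $\hat f$, with $M+1$ and $\hat\delta$.

Apply Lemma 2, Proposition 3 or Proposition 2 to $\hat f$, according to the desired conclusion. We obtain a certified or regular point $x^*$, with multiplier $\lambda$, for an objective

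$$f-\hat r^\top w-\kappa\|x\|^2+\Delta a^\top x,\qquad \tfrac12r_i\le\hat r_i\le\tfrac32r_i .$$

Replace $-\kappa\|x\|^2$ by $-2\kappa x^{*\top}x$. This preserves (4) and (5), changes $\Delta a$ by at most $\delta/10$, and increases $Q(v)$ by $2\kappa\|v\|^2$.

Next delete the term $-\hat r^\top w$ and replace $\lambda$ by $\lambda+\xi$, where

$$\xi_i=0\quad(i\in\alpha),\qquad \xi_i=\sigma_i\bigl(\hat r_i+(L^\top\xi)_i\bigr)\quad(i\notin\alpha).$$

Induction from the highest level downward gives

$$|(L^\top\xi)_i|\le sM\cdot\frac{2r_i}{8sM}=\frac{r_i}4,\qquad|\xi_i|\le2r_i .$$

The vector $\omega$ changes by $\hat r+L^\top\xi$. Hence the second part of (4) is preserved, and the margin in (5) grows by at least $r_i/4$. The first part of (4) is restored by changing $\Delta a$ by at most $(M+1)\|\xi\|\le\Pi\zeta$.

The new multiplier changes $Q(v)$ by at most $M\|\xi\|(1+\|J\|^2)\|v\|^2\le\Pi\zeta\|v\|^2$. If $\Pi\zeta\le\kappa$, this is covered by the earlier increase, and $\|\Delta a\|\le\delta$. The values of $z$ and $J_\alpha$ have not changed. $\square$

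### Application to Nesterov's example

Example (1) shows what a backward result does and does not say. Let $\hat x$ be one of its nonminimal stationary points. Then $\hat x_i=0$ for exactly one $i<n$, and all linking terms $r_j=x_{j+1}-2|x_j|+1$ vanish at $\hat x$ [11]. Near $\hat x$ the signs of $x_1,\dots,x_{i-1}$ are fixed. Solving backward for $x_1$ gives

$$|x_1-\hat x_1|\le2^{1-i}|x_i|+\sum_{j<i}2^{-j}|r_j| .$$

Consequently,

$$\varphi_2(x)+\delta|x_i|-\varphi_2(\hat x)\ \ge\ \bigl(\delta-2^{-i-1}\bigr)|x_i|+\tfrac78\sum_j|r_j| .$$

Thus $\hat x$ becomes a strict local minimizer as soon as one entry of $\Delta b$ exceeds $2^{-i-1}$. This number is the violation of normal growth computed in [7, Lemma 5]. For large $i$ these points are valid answers in the backward sense, although they are far from $(1,\dots,1)$.

## 5 Summary and outlook

Under (A1) and (A2), every problem in abs-normal form is within $\delta$ of one for which a strict local minimizer can be computed with effort polynomial in the dimensions, $M$, $D$ and $1/\delta$. Neither the number of smooth pieces nor the Lipschitz constant of the composite function enters this bound. In the standard case the minimizer can be made to satisfy the full sufficient condition of [7], including LIKQ. For simply switched problems, a tilt and a shift of the kinks achieve this with inverse polynomial margins.

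The results have definite limits. The perturbation is part of the output, so nothing is asserted about a perturbation prescribed in advance. The bounds are polynomial in $1/\delta$ rather than in $\log(1/\delta)$, and we have not tried to optimize their exponents. The radius in (12) is measured in $(x,z)$. If the evaluation procedure is unstable, the corresponding neighborhood in $x$ can be much smaller.

We do not know whether $\Delta Z$ can be avoided for multiply switched problems while keeping inverse polynomial margins. Lemma 3 relies on the fact that a discarded kink can always be restored. When kinks are nested, its weight $\omega_i$ may have become negative in the meantime. It also remains open whether $\Delta b$ can be removed at a cost polynomial in $K$ instead of $(8sM)^\nu$.
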